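# Error Correction and Self-Confirmation in Adaptive Spectral Clustering for Degree-Corrected Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask what the adaptive spectral clustering procedure of Su, Wang and Zhang does to a preliminary partition that contains mistakes. We show that it relabels each node by a rule that remembers the node's previous label, with an error bound that is uniform over data-dependent inputs. For any fixed number of communities with comparable degrees, this gives three sharp thresholds: for preserving the true partition, for having no wrong fixed point near it, and for reaching it from every weakly consistent start. The first proves, in this setting, the strong consistency that those authors conjectured. The thresholds can differ. Between the first two there are $\exp(n^{1-I+o(1)})$ fixed points, with $I$ explicit. For an open set of well-identified models there are exponentially many wrong fixed points however dense the graph is. The same results hold for likelihood updates with plug-in degree parameters.

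## 1 Introduction

The stochastic block model (SBM) of Holland et al. (1983) and the degree-corrected SBM (DC-SBM) of Karrer and Newman (2011) are standard benchmarks for community detection. A method is weakly consistent if it misclassifies a vanishing fraction of the nodes, and strongly consistent if it misclassifies none. For the SBM, the information-theoretic threshold for strong consistency lies at degrees of order $\log n$ (Abbe et al., 2016; Mossel et al., 2016; Abbe and Sandon, 2015).

Spectral clustering is often regularized by adding a constant to every entry of the adjacency matrix $A$ (Amini et al., 2013; Joseph and Yu, 2016) or to every degree (Qin and Rohe, 2013). Su, Wang and Zhang (2020, hereafter SWZ) observe that the first device destroys the structure of a DC-SBM. They therefore estimate the degree parameters by a vector $\hat\theta$ computed from a preliminary partition, and cluster the Laplacian of $A+\tau n^{-1}\hat\theta\hat\theta^T$. This *adaptive procedure* does well in their simulations. They take the preliminary partition to be exactly right, and conjecture that the output is strongly consistent provided $\hat\theta$ is consistent.

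A user whose partition is exactly right has no need of a second step. So we ask: **does the adaptive step correct a partition that is wrong?** Equivalently, we regard the step as a map on partitions and study its iterates. The answer depends on a feedback effect. The estimate $\hat\theta_i$ is the degree of node $i$ divided by the average degree of its current class, so a wrong label produces a degree parameter that fits the wrong label. We determine when the neighbors of a node overcome this effect. Depending on the parameters, the iteration converges to the truth, has a very large number of wrong fixed points, or never converges.

Three lines of work are closest to ours. First, Abbe et al. (2020), Deng et al. (2021) and Zhang (2024) obtain sharp thresholds or exponents for spectral clustering of one matrix, with no partition as input. We must control the eigenvectors of exponentially many Laplacians at once, because the input may depend on $A$ in any way. We borrow the leave-one-out method of these papers and of SWZ, but it handles only a deterministic input.

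Second, Jin and Wang (2025) also alternate between fitting a degree-corrected model and reclustering a modified matrix. In a different model, they prove polynomial upper bounds on the error after one iteration. To our knowledge, the results below are the first sharp thresholds, and the first description of fixed points, for an iterated spectral method of this kind.

Third, refinements that update each label from the neighbors' labels are known to improve a good initial partition to the optimal rate (Gao et al., 2018; Zhang and Zhou, 2020; Gao and Zhang, 2022; Liu et al., 2026), although uninformative starts can fail (Mukherjee et al., 2018). We show that plug-in degree parameters break this picture, for likelihood updates as well as spectral ones. Wrong fixed points can occur arbitrarily close to the truth at any density.

Section 2 states the main results, Section 3 gives two extensions, and Section 4 evaluates the thresholds in examples. Section 5 explains the proof and Section 6 concludes. All proofs are in the appendices.

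*Notation.* $[X]_i$ is the $i$-th row of $X$. We write $\|X\|$ and $\|X\|_F$ for the spectral and Frobenius norms, and $\|X\|_{2\to\infty}=\max_i\|[X]_i\|$. The column vector of ones is $\iota$. The simplex of probability row vectors in $\mathbb R^K$ is $\Delta$, with vertices $e_k$. Constants $c,C>0$ may change from line to line, and "w.p.a.1" means with probability approaching one.

## 2 Dynamics of adaptive spectral clustering

### 2.1 Basic setup

Node $i\le n$ has true label $g_i\in\{1,\dots,K\}$. Community $\mathcal C_k$ has size $n_k$, and $Z$ is the $n\times K$ membership matrix. The matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli variables with means
$$P_{ij}=\frac{\lambda}{n}\theta_i\theta_jB_{g_ig_j}.\tag{2.1}$$
Here $\lambda=\lambda_n$ is the scale of the degrees.

**Assumption 1.**

1. $K\ge2$ and the symmetric matrix $B$, which has positive entries, are fixed. Also $n_k/n\to\pi_k>0$, and the regularizer is $\tau=t\lambda$ with $t\ge0$ fixed. Put $m_k=\sum_lB_{kl}\pi_l$.
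2. The $\theta_i$ are uniformly bounded, $\sum_{i\in\mathcal C_k}\theta_i=n_k$, and $\min_{i\in\mathcal C_k}\theta_i\to\underline\theta_k>0$. For each $\eta>0$, $n^{1-o(1)}$ nodes of $\mathcal C_k$ have $\theta_i\le\underline\theta_k+\eta$.
3. $\lambda/\log n\to\beta\in(0,\infty]$, and $\beta_k:=\beta\underline\theta_km_k>1$ for every $k$.

The last condition excludes isolated nodes, for which the procedure is undefined.

Let $\hat d_i=\sum_jA_{ij}$, $D=\mathrm{diag}(\hat d_i)$ and $G=D^{-1}A$. Given a labeling $h$, let $\hat m_k$ be the average degree in $\{i:h_i=k\}$. Following SWZ (Section 3.2.4), set
$$\hat\theta_i=\frac{\hat d_i}{\hat m_{h_i}},\qquad A''=A+\frac\tau n\hat\theta\hat\theta^T,\qquad D''=\mathrm{diag}(A''\iota),\qquad L''=(D'')^{-1/2}A''(D'')^{-1/2}.$$
Take the eigenvectors of $L''$ for the $K$ largest eigenvalues in absolute value, normalize the $n$ rows to unit length, and cluster them by K-means. The modified K-means of SWZ, which uses unsquared distances, may be used instead. Ties are broken by a fixed rule.

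Let $H$ denote Hamming distance. We call the output $T(h)$, numbering its classes so as to minimize $H(T(h),g)$. Put
$$\mathcal B_\varepsilon=\{h:H(h,g)\le\varepsilon n\}.$$
Every weakly consistent estimator, suitably numbered, lies in $\mathcal B_\varepsilon$ w.p.a.1.

### 2.2 The node-wise rule

Let $\hat\alpha_k=\hat m_k/(\hat m_k+\tau)$. Since $\sum_i\hat\theta_i=n$, we have $D''_{ii}=\hat d_i+\tau\hat\theta_i=\hat d_i/\hat\alpha_{h_i}$. Hence $L''$ is similar to the stochastic matrix $M_h=(D'')^{-1}A''$, whose rows are
$$[M_h]_i=\hat\alpha_{h_i}[G]_i+(1-\hat\alpha_{h_i})\,\hat\theta^T/n.\tag{2.2}$$
Thus the amount of shrinkage applied to a node is set entirely by its current label. If all the $\hat m_k$ agree, $M_h$ has the same eigenvectors as the unregularized matrix $G$.

The population counterparts are
$$\alpha_k=\frac{m_k}{m_k+t},\qquad R_{kl}=\frac{B_{kl}\pi_l}{m_k},\qquad Q_{kl}=\frac{(B_{kl}+t)\pi_l}{m_k+t},\qquad \nu_k=\pi_k(m_k+t).$$
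Let $N=\mathrm{diag}(\nu_k)$ and $R_k=[R]_k$. Then $[Q]_k=\alpha_kR_k+(1-\alpha_k)\pi$, and $N^{1/2}QN^{-1/2}$ is symmetric.

**Assumption 2.** $B+t\iota\iota^T$ is nonsingular. Equivalently, the smallest absolute eigenvalue $\sigma$ of $Q$ is positive.

For a current label $a$ and $p\in\Delta$, define the score vector and the margins
$$s(a,p)=\big(\alpha_ap+(1-\alpha_a)\pi\big)Q^{-1}N^{-1/2},\qquad \mu_k(a,p)=s_k(a,p)-\max_{l\ne k}s_l(a,p).\tag{2.3}$$
Since $s(k,R_k)=\nu_k^{-1/2}e_k$,
$$\mu_k(k,R_k)>0.\tag{2.4}$$
Let $p_i=[GZ]_i$ be the distribution of true labels among the neighbors of $i$. The rule that we shall justify sends the label $h_i$ to $\arg\max_ks_k(h_i,p_i)$.

### 2.3 A uniform bound for the adaptive step

Call the nodes in $S_\delta=\{i:\|p_i-R_{g_i}\|>\delta\}$ *atypical*.

**Theorem 2.1.** *Suppose Assumptions 1 and 2 hold. For every $\delta>0$ there are $\varepsilon>0$ and $C$ with the following property. For every deterministic sequence $f\in\mathcal B_\varepsilon$, w.p.a.1, simultaneously for all $h\in\mathcal B_\varepsilon$,*
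$$\#\{i:\mu_{T(h)_i}(h_i,p_i)<-\delta\}\le\frac C\lambda\,\#\{i\notin S_\delta:h_i\ne f_i\}.\tag{2.5}$$

We mostly take $f=g$. The theorem then says that it takes at least $\lambda/C$ wrong labels to make one node depart from the rule, however those labels are placed. Wrong labels on atypical nodes are not counted at all, although there may be polynomially many of them. This is what makes exact exponents accessible.

### 2.4 Thresholds for strong consistency and error correction

A node of community $k$ can lose its correct label, retain a wrong one, or cycle among wrong ones. The corresponding sets of neighbor distributions are
$$F_k^{\rm keep}=\{p:\mu_k(k,p)\le0\},\qquad F_k^{\rm trap}=\{p:\mu_a(a,p)\ge0\text{ for some }a\ne k\},$$
and $F_k^{\rm cyc}$, the set of $p$ for which there are distinct labels $a_1,\dots,a_\ell\ne k$, $\ell\ge1$, with $\mu_{a_{j+1}}(a_j,p)\ge0$ for all $j$, where $a_{\ell+1}=a_1$. Put $F_k^{\rm corr}=F_k^{\rm keep}\cup F_k^{\rm cyc}$. For $*\in\{\rm keep,trap,corr\}$, define
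$$J_k(p)=1-e^{-\mathrm{KL}(p\|R_k)},\qquad I_*=\min_k\ \beta_k\inf_{p\in F_k^*}J_k(p),\tag{2.6}$$
where KL is the Kullback–Leibler divergence, $\inf\emptyset=\infty$ and $\infty\cdot0=0$. Note that $I_{\rm corr}\le\min(I_{\rm keep},I_{\rm trap})$.

**Theorem 2.2.** *Suppose Assumptions 1 and 2 hold and $\varepsilon$ is sufficiently small. The following hold w.p.a.1.*

1. *If $I_{\rm keep}>1$, then $T(g)=g$.*
2. *If $I_{\rm trap}>1$, then $T$ has no fixed point in $\mathcal B_\varepsilon\setminus\{g\}$.*
3. *If $I_{\rm corr}>1$, then $H(T^{K-1}(h),g)\le CH(h,g)/\lambda$ for all $h\in\mathcal B_\varepsilon$. Hence $T^j(h)=g$ for all such $h$ and all $j\ge C\log n/\log\lambda$.*

By (2.4), $I_{\rm keep}=\infty$ when $\beta=\infty$, which is the regime in which $\hat\theta$ is uniformly consistent. The failure probabilities in the proof are then $O(n^{-2})$, so the conclusions hold almost surely for large $n$. Part 1 therefore proves the conjecture of SWZ under Assumptions 1 and 2. It also applies at logarithmic degrees, where uniform consistency of $\hat\theta$ is not available.

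Two of the converses need a nondegeneracy condition.

**Assumption 3.** The infima of $J_k$ over $F_k^{\rm keep}$ and $F_k^{\rm corr}$ do not change when the defining inequalities are made strict.

Each $F_k^*$ is a finite union of sets $\{\varphi\ge0\}$ with $\varphi$ concave and piecewise linear. Such a set is the closure of $\{\varphi>0\}$ unless $\max_\Delta\varphi$ is exactly zero, so only such ties can violate Assumption 3. By (2.4), they never occur for $F_k^{\rm trap}$.

**Theorem 2.3.** *Suppose Assumptions 1 and 2 hold, $\beta<\infty$, and $\varepsilon$ is sufficiently small. For parts 1 and 3, suppose also that Assumption 3 holds.*

1. *If $I_{\rm keep}<1$, then $H(T(g),g)=n^{1-I_{\rm keep}+o_P(1)}$.*
2. *If $I_{\rm trap}<1<I_{\rm keep}$, then $T$ has $\exp\big(n^{1-I_{\rm trap}+o_P(1)}\big)$ fixed points in $\mathcal B_\varepsilon$.*
3. *If $I_{\rm corr}<1$, then w.p.a.1 there is an $h$ with $H(h,g)\le1$ whose iterates do not converge to $g$.*

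Unlike $I_{\rm keep}$, the exponent $I_{\rm trap}$ can vanish. In that case more edges do not help.

**Theorem 2.4.** *Suppose Assumptions 1 and 2 hold, with $\beta=\infty$ allowed, and $I_{\rm keep}>1$. If $\mu_a(a,R_k)>0$ for some $a\ne k$, then w.p.a.1 $T$ has at least $e^{cn}$ fixed points, each misclassifying at least $cn$ nodes.*

The condition $\mu_a(a,R_k)>0$ is open in $(B,\pi,t)$ and does not involve $\lambda$.

### 2.5 Two communities

Let $K=2$ and $\det(B+t\iota\iota^T)>0$, and identify $p$ with its first coordinate. Define
$$\chi=\frac{\sqrt{\nu_1}\,Q_{11}+\sqrt{\nu_2}\,Q_{21}}{\sqrt{\nu_1}+\sqrt{\nu_2}}-\pi_1,\qquad u_a=\pi_1+\chi\Big(1+\frac t{m_a}\Big).\tag{2.7}$$

**Corollary 2.1.** *In this setting, under Assumption 1, $\mu_1(a,p)$ is a positive multiple of $p-u_a$. Consequently*
$$I_{\rm keep}=\min\Big\{\beta_1\inf_{p\le u_1}J_1,\ \beta_2\inf_{p\ge u_2}J_2\Big\},\qquad I_{\rm trap}=\min\Big\{\beta_1\inf_{p\le u_2}J_1,\ \beta_2\inf_{p\ge u_1}J_2\Big\},$$
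*and $I_{\rm corr}$ is the smaller of the two. If $\beta<\infty$, then:*

1. *If $u_1<u_2$, then $I_{\rm trap}<I_{\rm keep}$.*
2. *If $u_1>u_2$, $I_{\rm keep}<1$ and $\varepsilon$ is small, then w.p.a.1 no orbit starting in $\mathcal B_\varepsilon$ converges.*

So the step uses two cutoffs, one for each current label. A node between them keeps its label if $u_1<u_2$, and changes it at every iteration if $u_1>u_2$. The cutoffs coincide only if $t=0$, $m_1=m_2$ or $\chi=0$.

As a check, take the symmetric SBM with within- and between-community entries $a>b$. Then $u_1=u_2=1/2$, and all three exponents equal $\beta(\sqrt a-\sqrt b)^2/2$, in agreement with Deng et al. (2021).

## 3 Extensions

### 3.1 Partitions unrelated to the communities

The reference partition $g$ need not be the community structure. Replace (2.1) by
$$P_{ij}=\frac\lambda n\theta_i\theta_j\big(B_{g_ig_j}+E_{ij}\big),\tag{3.1}$$
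and let $\Gamma=\mathrm{diag}\big(\sqrt{\theta_i/(m_{g_i}+t)}\big)$.

**Assumption 4.** $E$ is deterministic and symmetric with uniformly bounded entries, $\sum_{j\in\mathcal C_l}E_{ij}\theta_j=0$ for all $i,l$, and $\limsup_n\|n^{-1}\Gamma E\Gamma\|<\sigma$.

**Theorem 3.1.** *Under Assumption 4, all results of Section 2 hold for model (3.1).*

**Example 3.1.** Consider a DC-SBM with two communities $z_i=\pm1$ and $P_{ij}=\lambda n^{-1}\vartheta_i\vartheta_j(1+\xi z_iz_j)$. In each community, half of the nodes have $\vartheta_i=3/2$ and half have $\vartheta_i=1/2$. Let $0<\xi<1/8$ and $\lambda/\log n\to\infty$. By Theorem 2.2 with $t=0$, unregularized spectral clustering recovers $z$ exactly.

Now let $g$ split the nodes by the value of $\vartheta_i$, so that it carries no information about $z$. The model has the form (3.1) with
$$\theta_i=1,\qquad (m_1,m_2)=(3/2,1/2),\qquad B_{kl}=m_km_l,\qquad E_{ij}=\xi\vartheta_i\vartheta_jz_iz_j.$$
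Take $t=1$, so that $\tau$ is asymptotically the average degree. Then $\sigma=1/15$ and $\|n^{-1}\Gamma E\Gamma\|=8\xi/15$, so Assumption 4 holds. Hence w.p.a.1 the adaptive step returns this uninformative partition unchanged. Since $R_1=R_2$, Theorem 2.4 gives exponentially many other fixed points around it.

### 3.2 Likelihood updates with plug-in degree parameters

Given $h$, define $\hat\theta$ as before, and let $\hat B_{kl}$ be the average of $A_{ij}$ over $h_i=k$, $h_j=l$. These are the fitted values for the Poisson likelihood of Karrer and Newman (2011). Holding them fixed, update all labels by
$$T^{\rm L}(h)_i=\arg\max_k\sum_j\big(A_{ij}\log\hat B_{kh_j}-\hat\theta_i\hat\theta_j\hat B_{kh_j}\big).\tag{3.2}$$

**Theorem 3.2.** *In model (2.1), replace Assumption 2 by the condition that $B$ has distinct rows. Then Theorems 2.1–2.4 hold for $T^{\rm L}$, with the scores*
$$s_k(a,p)=\sum_lp_l\log R_{kl}-\phi(m_k/m_a),\qquad\phi(x)=x-1-\log x.\tag{3.3}$$
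*Moreover, $I_{\rm corr}=I_{\rm trap}\le I_{\rm keep}$.*

The term $\phi(m_k/m_a)\ge0$ is a cost of changing label. For $K=2$, the margin condition of Theorem 2.4 becomes
$$\mathrm{KL}(R_k\|R_a)<\phi(m_k/m_a).$$
If $\theta_i$ is instead maximized out separately for each candidate label, the cost disappears. When $R$ has distinct rows, the same proof then gives three equal, positive exponents.

## 4 Numerical examples

The numbers below are evaluations of the formulas above, not simulations. In all three examples $\theta_i=1$.

**Example 4.1 (distinct thresholds).** Let $\pi=(1/2,1/2)$ and $B=\begin{pmatrix}8&1\\1&4\end{pmatrix}$. The average degree corresponds to $t=3.5$.

| Step | $u_1$ | $u_2$ | Preserves $g$ for $\beta$ above | Corrects errors for $\beta$ above |
|---|---|---|---|---|
| Spectral, $t=0$ | 0.595 | 0.595 | 1.29 | 1.29 |
| Spectral, $t=3.5$ | 0.605 | 0.642 | 1.08 | 1.23 |
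| Likelihood, plug-in | 0.528 | 0.631 | 1.13 | 1.72 |
| Likelihood, $\theta_i$ maximized out | 0.570 | 0.570 | 1.43 | 1.43 |

The information-theoretic threshold of Abbe and Sandon (2015) is $\beta\approx0.91$. Between $0.91$ and $1.08$, the adaptive step therefore spoils an exactly correct input that is attainable. Between $1.08$ and $1.23$ it preserves the truth, together with very many wrong partitions. Between $1.23$ and $1.29$ it is a real improvement: it converges to the truth although unregularized spectral clustering is not strongly consistent.

**Example 4.2 (no correction at any density).** Let $\pi=(1/2,1/2)$ and $B=\begin{pmatrix}30&1\\1&4\end{pmatrix}$. Up to scale and rounding, this is the block matrix in DGPs 1 and 3 of SWZ at $n=400$. With the average degree $t=9$ we get $u_1\approx0.74$ and $u_2\approx1.19$. Since $u_2>1$, the rule never changes label 2, even for a node whose neighbors all lie in community 1. Theorem 2.4 applies for all large $\beta$. It also applies to $T^{\rm L}$, because $\mathrm{KL}(R_1\|R_2)\approx1.42$ and $\phi(m_1/m_2)\approx3.38$.

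**Example 4.3 (oscillation).** Let $\pi=(0.8,0.2)$, $B=\begin{pmatrix}6&1\\1&16\end{pmatrix}$ and $t=4.8$. Then $u_1\approx0.737$, $u_2\approx0.729$ and $I_{\rm keep}\approx1.30\beta$. For $1/4<\beta<0.76$, no orbit starting near the truth converges.

## 5 Proof strategy

Theorems 2.2–2.4 follow from Theorem 2.1 and large deviation estimates for $p_i$. To prove Theorem 2.1, we choose a basis $V_h$ of the leading eigenspace of $M_h$ that is close to $Z$. By (2.2), node $i$ follows the rule whenever
$$r_i(h)=\|[G(V_h-Z)]_i\|$$
is small. We pass from $f$ to $h$ in three steps.

**Deterministic input.** A leave-one-out argument bounds $\max_ir_i(f)$.

**Atypical nodes.** Changing labels on $S_\delta$ perturbs the eigenvectors along walks, and the perturbation may grow by a constant factor at each step. Only walks of length $O(\log n/\log\log n)$ matter, so the total growth is $n^{o(1)}$. This is offset by the fact that balls with radius of that order contain boundedly many atypical nodes. Separation of exceptional nodes is used in other ways by Mossel et al. (2016) and Alt et al. (2021).

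**Remaining nodes.** Changing $H_0$ further labels moves $V_h$ by $O(\sqrt{H_0})$ in Frobenius norm. The bound $\|A-P\|=O(\sqrt\lambda)$ then limits the number of affected nodes to $O(H_0/\lambda)$. This last counting argument is familiar from the analysis of local refinements, such as Gao and Zhang (2022).

## 6 Conclusion

Estimating degree parameters from a preliminary partition makes the next clustering depend on each node's previous label. Preserving the truth and converging to it are then different properties, and we have found the sharp threshold for each. In particular, a partition that the adaptive step reproduces need not be correct, or even correlated with the communities. Our results concern fixed $K$, degrees of a common order, and inputs near the reference partition. They do not cover the critical cases $I_*=1$.

## Appendix A. Proofs of the results in Section 2

Appendices A and C are written for model (3.1) under Assumption 4, which contains (2.1) as the case $E=0$.

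**Proof of Theorem 2.1.** Let $\eta>0$ be small, and take $\varepsilon\le\eta^2$ small enough for Lemma C.3. We work on the events of Lemmas C.1(i), C.1(ii) and C.3. Until the last line, constants do not depend on $\delta$, $\eta$ or $\varepsilon$.

Given $h\in\mathcal B_\varepsilon$, let $\tilde h$ equal $h$ on $S_\delta$ and $f$ elsewhere. Then $\tilde h\in\mathcal B_{2\varepsilon}$, and $H_0=H(h,\tilde h)\le2\varepsilon n$ is the count on the right of (2.5). Lemma C.4 gives $\max_ir_i(\tilde h)\le C\eta$ and $\|V_{\tilde h}\|_{2\to\infty}\le C$. By Lemma C.2(iv), $Y=V_h-V_{\tilde h}$ satisfies $\|Y\|_F\le C\sqrt{H_0}$.

Write $G=G_0+G_1$ as in (C.1). Every row of $G_0Y$ has norm at most $C\sqrt\varepsilon\le C\eta$. Since $\|G_1Y\|_F^2\le CH_0/\lambda$, at most $CH_0/(\lambda\eta^2)$ rows of $G_1Y$ have norm above $\eta$. Every other node has $r_i(h)\le C\eta$, and hence $\mu_{T(h)_i}(h_i,p_i)\ge-C\eta$ by Lemma C.2(iii). Choose $\eta\le\delta/C$. ∎

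The next three proofs use only Theorem 2.1, Lemma C.1, inequality (2.4), and the fact that the scores are affine in $p$. Unless stated otherwise, $f=g$. We say that node $i$ *obeys* at $h$ if $\mu_{T(h)_i}(h_i,p_i)\ge-\delta$. An obeying node with $\mu_l(h_i,p_i)>\delta$ receives label $l$, because all its other margins are below $-\delta$.

Let $F_k^*(\delta)$ be obtained by relaxing each inequality defining $F_k^*$ by $\delta$, and let $X_*(\delta)=\{i:p_i\in F^*_{g_i}(\delta)\}$. The compact sets $F_k^*(\delta)$ decrease to $F_k^*$ as $\delta\downarrow0$, and $J_k$ is continuous. So Lemma C.1 gives the following statements, w.p.a.1, for all sufficiently small $\delta$:
$$I_*>1\ \Rightarrow\ X_*(\delta)=\emptyset;\qquad\quad \beta<\infty,\ I_*\le 1\ \Rightarrow\ |X_*(\delta)|\le n^{1-I_*+\eta}.\tag{A.1}$$
In the second statement $\eta>0$ is arbitrary and $\delta$ depends on it. When $\beta=\infty$, the first holds because $R_k\notin F_k^*$ and $S_\delta=\emptyset$.

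**Proof of Theorem 2.2.** In each part, choose $\delta$ so that the relevant $X_*(\delta)$ is empty.

1. By (2.5), every node obeys at $g$. Every node also has $\mu_{g_i}(g_i,p_i)>\delta$, so $T(g)=g$.

2. A misclassified node that obeys at a fixed point $h$ would belong to $X_{\rm trap}(\delta)$. So all misclassified nodes disobey. Then $H(h,g)\le CH(h,g)/\lambda$, which forces $h=g$.

3. Take $\varepsilon$ at most half the value in Theorem 2.1, and let $H_j=H(T^j(h),g)$. An obeying node with the correct label keeps it. Hence $H_{j+1}\le(1+C/\lambda)H_j$, and the first $K-1$ iterates stay in the ball where (2.5) holds.

   Suppose node $i$ obeys in each of the first $K-1$ steps and ends with a wrong label. Then its $K$ successive labels are all wrong, so one of them repeats. This puts $i$ in $X_{\rm corr}(\delta)$, which is empty. Therefore
   $$H_{K-1}\le\frac C\lambda\sum_{j=0}^{K-2}H_j\le\frac{CH_0}\lambda.$$
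   Iterating this bound and using part 1 proves the last claim. ∎

**Proof of Theorem 2.3.** Fix a small $\eta>0$.

1. Every node obeys at $g$, so the errors of $T(g)$ lie in $X_{\rm keep}(\delta)$, and (A.1) gives the upper bound. Conversely, every node with $\mu_{g_i}(g_i,p_i)<-\delta$ is misclassified. By Assumption 3 and Lemma C.1(iii), there are at least $n^{1-I_{\rm keep}-\eta}$ such nodes when $\delta$ is small.

2. *Lower bound.* By (2.4) and concavity, $\{\mu_a(a,\cdot)\ge0\}$ is the closure of $\{\mu_a(a,\cdot)>0\}\setminus\{R_k\}$. Hence there are $k$ and $a\ne k$ such that, for small $\delta$, the relatively open set
   $$O=\{p:\mu_a(a,p)>\delta,\ \|p-R_k\|>\delta\}$$
   satisfies $\beta_k\inf_OJ_k\le I_{\rm trap}+\eta$. The set $U=\{i\in\mathcal C_k:p_i\in O\}\subset S_\delta$ then has at least $n^{1-I_{\rm trap}-2\eta}$ elements. We may also assume $X_{\rm keep}(\delta)=\emptyset$.

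   Starting from $g$, give label $a$ to any subset of $U$. The result has $o(n)$ errors, all in $S_\delta$, so every node obeys. Every node also has margin above $\delta$ for its current label. This gives $2^{|U|}$ fixed points.

   *Upper bound.* If $I_{\rm trap}=0$, the bound $K^n$ suffices. Otherwise $R_k\notin F_k^{\rm trap}$ for all $k$, so $X_{\rm trap}(\delta_0)\subset S_{\delta_0}$ for some $\delta_0>0$. Take $\varepsilon$ small enough for Theorem 2.1 with tolerance $\delta_0$. Suppose a fixed point $h\in\mathcal B_\varepsilon$ has $H_0$ errors outside $S_{\delta_0}$. They all disobey, so $H_0\le CH_0/\lambda$ and $H_0=0$.

   Now fix any $\delta<\delta_0$. The errors of $h$ lie in $S_{\delta_0}\subset S_\delta$ and number $o(n)$. Theorem 2.1 thus shows that every node obeys with tolerance $\delta$, so the errors lie in $X_{\rm trap}(\delta)$. There are at most $K^{|X_{\rm trap}(\delta)|}$ such labelings, and (A.1) applies.

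3. By Assumption 3 and Lemma C.1(iii), for small $\delta$ there is w.p.a.1 a node $i$, in community $k$ say, of one of two kinds. The first kind has $\mu_k(k,p_i)<-\delta$. Then $T(g)\ne g$, so no orbit converges to $g$.

   The second kind has a cycle of wrong labels with $\mu_{a_{j+1}}(a_j,p_i)>\delta$ for all $j$. Start from $g$ with the label of $i$ changed to $a_1$. Whenever the errors lie in $S_\delta\cup\{i\}$, the right side of (2.5) is less than one, so every node obeys. By (2.4), correctly labeled nodes outside $S_\delta$ then keep their labels, provided $\delta$ is small. By induction the errors stay in $S_\delta\cup\{i\}$, and $i$ follows its cycle forever. ∎

**Proof of Theorem 2.4.** Choose $\delta$ so that $X_{\rm keep}(\delta)=\emptyset$ w.p.a.1 and $\mu_a(a,p)>\delta$ whenever $\|p-R_k\|\le\delta$. Take $\varepsilon<\pi_k/2$ as in Theorem 2.1. For $U\subset\mathcal C_k$ of size $\lfloor\varepsilon n\rfloor$, let $f^U$ be $g$ with the nodes of $U$ relabeled $a$.

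Theorem 2.1 holds for every deterministic sequence, so its failure probability tends to zero uniformly in $f$. By Markov's inequality, w.p.a.1 its conclusion holds for at least half of the labelings $f^U$.

For such a $U$, let $h^U$ be $g$ with only $U\setminus S_\delta$ relabeled $a$. It agrees with $f^U$ off $S_\delta$, so every node obeys at $h^U$. By the choice of $\delta$, $h^U$ is a fixed point, and it has at least $\lfloor\varepsilon n\rfloor-|S_\delta|$ errors. The map $U\mapsto h^U$ is at most $2^{|S_\delta|}$-to-one. There are at least $2^{\lfloor\varepsilon n\rfloor}$ sets $U$ and $|S_\delta|=o(n)$, so the result follows. ∎

**Proof of Corollary 2.1.** The vector $(\alpha_ap+(1-\alpha_a)\pi)Q^{-1}$ has the form $(x,1-x)$, where
$$\pi_1+\alpha_a(p-\pi_1)=xQ_{11}+(1-x)Q_{21}.$$
The determinant condition gives $Q_{11}>Q_{21}$. So $\mu_1(a,p)=x/\sqrt{\nu_1}-(1-x)/\sqrt{\nu_2}$ is affine and increasing in $p$, and it vanishes at $u_a$. The formulas follow, since $F_k^{\rm cyc}=F_k^{\rm trap}$ when $K=2$.

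By (2.4), $u_1<R_{11}$ and $u_2>R_{21}$. Also $J_k$ increases strictly on each side of $R_{k1}$ as $p$ moves away from it. If $u_1<u_2$, each term in $I_{\rm trap}$ is therefore strictly smaller than the corresponding term in $I_{\rm keep}$.

If $u_1>u_2$, then $R_{21}<u_2<u_1<R_{11}$. For small $\delta$, an obeying node outside $S_\delta$ receives its true label whatever its input. Thus $H(T(h),g)\le|S_\delta|+C\varepsilon n/\lambda=o(n)$, and $T$ maps $\mathcal B_\varepsilon$ into itself. A fixed point with $H_0$ errors outside $S_\delta$ has $H_0\le CH_0/\lambda$, so $H_0=0$ and every node obeys.

However, $I_{\rm keep}=\min_k\beta_k\inf_{(u_2,u_1)}J_k<1$. By Lemma C.1(iii), for small $\delta$ some node has both $\mu_2(1,p_i)>\delta$ and $\mu_1(2,p_i)>\delta$. That node changes its label whenever it obeys, so there is no fixed point in $\mathcal B_\varepsilon$. ∎

## Appendix B. Proofs of the results in Section 3

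Theorem 3.1 is proved by Appendices A and C.

**Proof of Theorem 3.2.** Replace $V_h$ by the membership matrix $Z_h$ of $h$, also in the definition of $r_i(h)$. On the event $\mathcal E$ of Appendix C, we have $\|A\|\le C\lambda$. For $h\in\mathcal B_{2\varepsilon}$ we have $\|Z_h-Z\|_F\le2\sqrt{\varepsilon n}$. Hence, uniformly in $h$,
$$n\hat B/\lambda=B+O(\sqrt\varepsilon),\qquad \hat m_k/\lambda=m_k+O(\sqrt\varepsilon).$$
Since $\sum_j\hat\theta_j\hat B_{kh_j}=\hat m_k$, the criterion (3.2) divided by $\hat d_i$ equals
$$\sum_l[GZ_h]_{il}\log\hat B_{kl}-\hat m_k/\hat m_{h_i}.$$
Up to a term free of $k$, this is $s_k(h_i,p_i)+O(r_i(h)+\sqrt\varepsilon)$. So the margin bound of Lemma C.2(iii) holds.

For deterministic $f$, apply (C.4) to the set $\{j:f_j\ne g_j\}$ to get $\max_ir_i(f)\le C\eta$. By Lemma C.1(ii), every node has boundedly many neighbors in $S_\delta$, so changing labels there moves each $r_i$ by $O(1/\lambda)$. Finally, $\|Z_h-Z_{h'}\|_F^2=2H(h,h')$. These are all the inputs to the proof of Theorem 2.1.

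The scores are affine in $p$, and
$$\mu_k(k,R_k)=\min_{l\ne k}\{\mathrm{KL}(R_k\|R_l)+\phi(m_l/m_k)\}>0$$
because $B$ has distinct rows. So Theorems 2.2–2.4 follow.

It remains to compare the exponents. Along a cycle in the definition of $F_k^{\rm cyc}$, the nonnegative terms $s_{a_{j+1}}(a_j,p)-s_{a_j}(a_j,p)$ sum to $-\sum_j\phi(m_{a_{j+1}}/m_{a_j})\le0$. They therefore all vanish, so $\mu_{a_1}(a_1,p)\ge0$ and $p\in F_k^{\rm trap}$. If instead $p\in F_k^{\rm keep}$, then some $a\ne k$ maximizes $\sum_lp_l\log R_{al}$, and $\mu_a(a,p)\ge0$. Hence $F_k^{\rm keep}\subset F_k^{\rm trap}=F_k^{\rm corr}$. ∎

## Appendix C. Some technical lemmas

Call a symmetric matrix $A$ with entries in $[0,1]$ *regular* if $\|A-P\|\le C_0\sqrt\lambda$ and all its row sums lie in $[\lambda/C_0,C_0\lambda]$. Here $C_0$ is a large constant. Let $\mathcal E$ be the event that the adjacency matrix satisfies these conditions with $C_0/2$ in place of $C_0$. For regular $A$, the matrices $G_0=D^{-1}P$ and $G_1=D^{-1}(A-P)$ satisfy
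$$G=G_0+G_1,\qquad\|G_0\|_{2\to\infty}\le Cn^{-1/2},\qquad\|G_1\|\le C\lambda^{-1/2}.\tag{C.1}$$
Assumptions 1 and 4 give $[PZ]_i=\lambda\theta_im_{g_i}R_{g_i}+o(\lambda)$, uniformly in $i$.

**Lemma C.1.**

*(i) $\Pr(\mathcal E)\to1$.*

*(ii) Fix $\delta>0$. If $\beta=\infty$, then $S_\delta=\emptyset$ w.p.a.1. If $\beta<\infty$, there are constants $b,q>0$ such that, w.p.a.1, $|S_\delta|\le n^{1-b}$ and every ball in the graph of radius $\rho=\lfloor b\log n/\log\lambda\rfloor$ contains fewer than $q$ nodes of $S_\delta$.*

*(iii) Let $\beta<\infty$, $F\subset\Delta$, $I=\beta_k\inf_FJ_k$ and $\eta>0$. W.p.a.1, at most $n^{1-I+\eta}$ nodes of $\mathcal C_k$ have $p_i\in F$. If $F$ is relatively open and $I<1$, then w.p.a.1 at least $n^{1-I-\eta}$ do.*

*Proof.* (i) We use Theorem 5.2 of Lei and Rinaldo (2015). It states that for a graph with independent edges, if $n\max P_{ij}\le d$ and $d\ge c\log n$, then for every $r>0$ we have $\|A-\mathbb EA\|\le C(r,c)\sqrt d$ with probability at least $1-n^{-r}$. The diagonal of $P$ adds at most one to this norm.

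Chernoff's inequality gives the upper bound on the degrees. For small $x$ and $i\in\mathcal C_k$ it also gives
$$\Pr(\hat d_i\le x\lambda)\le\exp\{-\lambda[\underline\theta_km_k-x\log(C/x)-o(1)]\}.$$
This is at most $n^{-1-c}$ when $x$ is small enough, since $\beta_k>1$.

(ii) For a set $U\ni i$, put $x_i^U=\sum_{j\notin U}A_{ij}[Z]_j$. If $|U|=o(\lambda)$, then $i\in S_\delta$ forces $\|x_i^U-\mathbb Ex_i^U\|\ge c_\delta\lambda$. By Bernstein's inequality, the latter event has probability at most $Ce^{-c'_\delta\lambda}$. Taking $U=\{i\}$ settles the case $\beta=\infty$.

If $\beta<\infty$, choose $b>0$ so that this probability is at most $n^{-2b}$. Markov's inequality bounds $|S_\delta|$. If a ball of radius $\rho$ contains $q$ atypical nodes, then they lie in a subtree of the graph with $v\le q\rho+1=o(\lambda)$ vertices. For a fixed tree with vertex set $U$, the vectors $x_i^U$, $i\in U$, are independent of one another and of the edges of the tree. By Cayley's formula, the probability that such a tree exists is at most
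$$\sum_{v\le q\rho+1}\binom nvv^{v-2}v^q\Big(\frac{C\lambda}n\Big)^{v-1}n^{-2bq}\le n^{1-bq+o(1)}.$$
Choose an integer $q>1/b$.

(iii) Let $i\in\mathcal C_k\cap U$ with $|U|=o(n)$. The coordinates of $x_i^U$ are independent sums of Bernoulli variables whose parameters are $O(\log n/n)$. At values of order at most $\log n$, their point probabilities are thus $1+o(1)$ times the Poisson probabilities with the same means. Write a nonzero integer vector $x$ of size $O(\lambda)$ as $x=\lambda\theta_im_kup$, with $u>0$ and $p\in\Delta$. Stirling's formula gives, uniformly,
$$\Pr(x_i^U=x)=\exp\big\{-\lambda\theta_im_k[u\log u-u+1+u\,\mathrm{KL}(p\|R_k)]+o(\lambda)\big\}.$$
The bracket has minimum $J_k(p)$, attained at $u=e^{-\mathrm{KL}(p\|R_k)}$. For the upper bound, take $U=\{i\}$, sum over the $O(\lambda^K)$ vectors allowed on $\mathcal E$, and use Markov's inequality.

For the lower bound, fix $p\in F$ nearly minimizing $J_k$. Choose $U\subset\mathcal C_k$ with $n^{1-o(1)}\le|U|\le n/\log^2n$, on which $\theta_i$ is close to $\underline\theta_k$. Consider the events that $x_i^U$ equals the rounded value of $\lambda\theta_im_ke^{-\mathrm{KL}(p\|R_k)}p$. They are independent over $i\in U$, and each has probability at least $n^{-I-\eta/2}$. We may assume $\eta<1-I$, so by Chebyshev's inequality at least half the expected number occur w.p.a.1. Independently of these events, each node has a neighbor in $U$ with probability $O(1/\log n)$. So w.p.a.1 at least half of the selected nodes have none, and these nodes have $p_i\in F$. ∎

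For an $n\times K$ matrix $X$, let $\overline X=(Z^TZ)^{-1}Z^TX$ be its matrix of community averages. Then $\|\overline X\|\le Cn^{-1/2}\|X\|_F$.

**Lemma C.2.** *Let $\varepsilon$ be sufficiently small, $\kappa=\sqrt\varepsilon$, and $n\ge n_0(\varepsilon)$. Let $A$ be regular and $h,h'\in\mathcal B_{2\varepsilon}$. The following hold with constants independent of $\varepsilon$.*

*(i) The leading $K$-dimensional eigenspace of $M_h$ is unique, and it has a unique basis $V_h$ with $\overline{V_h}=I_K$. Moreover, $M_hV_h=V_h\Lambda_h$, where $\|V_h-Z\|_F\le C\kappa\sqrt n$ and $\|\Lambda_h-Q\|\le C\kappa$.*

*(ii) If $\overline X=I_K$ and $\|\Lambda-Q\|\le c$, then $\|V_h-X\|_F\le C\|M_hX-X\Lambda\|_F$.*

*(iii) $\|[V_h]_i\|\le C(1+r_i(h))$ and $\mu_{T(h)_i}(h_i,p_i)\ge-C(r_i(h)+\kappa)$.*

*(iv) Row $i$ of $M_{h'}-M_h$ has $\ell_1$ norm at most $C\big(\mathbf 1\{h_i\ne h_i'\}+H(h,h')/n\big)$. Also $\|V_{h'}-V_h\|_F\le C\|V_h\|_{2\to\infty}\sqrt{H(h,h')}$.*

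*Proof.* Put $W=D''/\lambda=\mathrm{diag}(w_i)$ and $w_i^*=\theta_i(m_{g_i}+t)$. Regularity gives $\|(A-P)Z\|_F\le C\sqrt{\lambda n}$. Hence $\|GZ-ZR\|_F=o(\sqrt n)$ and $\sum_i(\hat d_i/\lambda-\theta_im_{g_i})^2=o(n)$. It follows that $\hat m_k/\lambda=m_k+O(\varepsilon)$, that $\hat\theta_i,w_i\in[c,C]$, and that
$$\|\hat\theta-\theta\|+\|w-w^*\|\le C\kappa\sqrt n,\qquad\|M_hZ-ZQ\|_F\le C\kappa\sqrt n.\tag{C.2}$$
The second bound uses (2.2).

*Parts (i) and (ii).* Up to a matrix of norm $O(\lambda^{-1/2})$, $L''$ has entries
$$\frac{\theta_i\theta_j(B_{g_ig_j}+E_{ij})+t\hat\theta_i\hat\theta_j}{n\sqrt{w_iw_j}}.$$
By (C.2), replacing $\hat\theta,w$ by $\theta,w^*$ changes this matrix by $O(\kappa)$ in Frobenius norm. The result is $n^{-1}\Gamma E\Gamma$ plus a matrix of rank $K$. By Assumption 4, the $(K+1)$-th largest absolute eigenvalue of $L''$ is thus at most $\sigma-2\gamma$, for a fixed $\gamma>0$.

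Let $\hat U$ hold $K$ orthonormal leading eigenvectors of $L''$, and put $\Pi=W^{-1/2}\hat U\hat U^TW^{1/2}$. The norm $|Y|=\|W^{1/2}YN^{-1/2}\|_F$ is equivalent to $\|Y\|_F$. The projection $\Pi$ is orthogonal for this norm and commutes with $M_h$.

For $Y=(I_n-\Pi)X$ we have $|M_hY|\le(\sigma-2\gamma)|Y|$. Since $N^{1/2}QN^{-1/2}$ is symmetric, we also have $|Y\Lambda|\ge(\sigma-\gamma)|Y|$ when $\|\Lambda-Q\|\le c$. Therefore, for every $X$,
$$\|(I_n-\Pi)X\|_F\le C\|M_hX-X\Lambda\|_F.\tag{C.3}$$

Taking $X=Z$ and $\Lambda=Q$ gives $\|\Pi Z-Z\|_F\le C\kappa\sqrt n$. So $V_h=\Pi Z(\overline{\Pi Z})^{-1}$ is the required basis. By (C.2) and $\|M_h\|\le C$, we get $\Lambda_h=\overline{M_hV_h}=Q+O(\kappa)$. The eigenvalues of $\Lambda_h$ have modulus at least $\sigma-\gamma$, which proves uniqueness of the eigenspace.

If $\overline X=I_K$, then $\Pi X=V_h\overline{\Pi X}$, and so
$$V_h-X=V_h\overline{(I_n-\Pi)X}-(I_n-\Pi)X.$$
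Part (ii) follows from (C.3) and $\|V_h\|\le C\sqrt n$.

*Part (iii).* Write $V=V_h$ and $r_i=r_i(h)$. By (2.2),
$$[V]_i\Lambda_h=\hat\alpha_{h_i}[GV]_i+(1-\hat\alpha_{h_i})\hat\theta^TV/n.$$
Part (i) and (C.2) give $\hat\theta^TV/n=\pi+O(\kappa)$ and $\hat N:=V^TWV/n=N+O(\kappa)$. Hence
$$y_i:=[V]_i\hat N^{-1/2}=s(h_i,p_i)+O(r_i+\kappa),$$
which proves the first claim.

The vector $\iota$ has eigenvalue one, so it lies in the leading eigenspace and $V\iota=\iota$. In particular $y_i\ne0$. Up to a right orthogonal factor, $\hat U=n^{-1/2}W^{1/2}V\hat N^{-1/2}$. So the points being clustered may be taken to be $\tilde y_i=y_i/\|y_i\|$.

By (i) and the inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$, we have $\sum_i\|\tilde y_i-e_{g_i}\|^2\le C\kappa^2n$. Compare the optimal set of centers $\mathcal A$ with $\{e_1,\dots,e_K\}$. For either clustering objective, this gives $\sum_i\mathrm{dist}(\tilde y_i,\mathcal A)\le C\kappa n$, and therefore
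$$\sum_kn_k\,\mathrm{dist}(e_k,\mathcal A)\le C\kappa n.$$
Each $e_k$ thus has its own center within distance $C\kappa$. Numbering the centers accordingly misclassifies at most $C\kappa^2n$ nodes, so this is the numbering that defines $T(h)$.

If $T(h)_i=k$, then $\|\tilde y_i-e_k\|\le\|\tilde y_i-e_l\|+C\kappa$ for every $l$. Squaring gives $y_{ik}\ge y_{il}-C\kappa\|y_i\|$, and the second claim follows.

*Part (iv).* All degrees are $O(\lambda)$ and all classes have at least $cn$ nodes. So passing from $h$ to $h'$ changes each $\hat m_k/\lambda$ and $\hat\alpha_k$ by $O(H(h,h')/n)$, and changes $\hat\theta/n$ by the same order in $\ell_1$. The row bound follows from (2.2). It implies
$$\|(M_{h'}-M_h)V_h\|_F\le C\|V_h\|_{2\to\infty}\sqrt{H(h,h')}.$$
Now apply (ii) to $h'$, with $X=V_h$ and $\Lambda=\Lambda_h$. ∎

**Lemma C.3.** *There is a constant $C$ with the following property. If $\eta$ is small, $\varepsilon$ is small given $\eta$, and $f\in\mathcal B_\varepsilon$ is deterministic, then w.p.a.1 $\|V_f\|_{2\to\infty}\le C$ and $\max_ir_i(f)\le C\eta$.*

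*Proof.* Write $V=V_f$ and $\psi=\|V\|_{2\to\infty}$. Let $A^{(i)}$ be $A$ with row and column $i$ replaced by those of $P$. On $\mathcal E$ it is regular. Whenever it is regular, construct $M^{(i)}$ and $V^{(i)}$ from $A^{(i)}$ and $f$.

On $\mathcal E$ the degrees change by $O(\lambda)$ in total. So each $\hat\alpha_k$ changes by $O(1/n)$, as does $\hat\theta/n$ in $\ell_1$. Row $j\ne i$ of $M^{(i)}-M_f$ therefore has $\ell_1$ norm at most $C(|A_{ij}-P_{ij}|/\lambda+1/n)$, and row $i$ has $\ell_1$ norm at most two. By Lemma C.2(ii),
$$\|V^{(i)}-V\|_F\le C\|(M^{(i)}-M_f)V\|_F\le C\psi.$$

Let $U_i=\{j:\|[V^{(i)}-Z]_j\|>\eta\}$, with $U_i=\emptyset$ if $A^{(i)}$ is not regular. This set is independent of row $i$ of $A$, and $|U_i|\le C\varepsilon n/\eta^2$ by Lemma C.2(i). For small $\varepsilon$, Chernoff's inequality gives
$$\Pr\Big(\sum_{j\in U_i}A_{ij}\ge\eta\lambda\Big)\le(C\varepsilon/\eta^3)^{\eta\lambda}\le n^{-3}.\tag{C.4}$$
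Assume that $\mathcal E$ holds and that none of these $n$ events occurs. Split the neighbors of $i$ according to membership in $U_i$. By the Cauchy–Schwarz inequality,
$$r_i(f)\le C\eta(\psi+1)+\eta+\hat d_i^{-1/2}\|V^{(i)}-V\|_F\le C\eta(\psi+1)$$
for large $n$. Lemma C.2(iii) now gives $\psi\le C+C\eta\psi$. For small $\eta$ this implies $\psi\le C$, and both claims follow. ∎

**Lemma C.4.** *On the events of Lemmas C.1(i), C.1(ii) and C.3, for large $n$, every $h\in\mathcal B_{2\varepsilon}$ that agrees with $f$ off $S_\delta$ satisfies $\|V_h\|_{2\to\infty}\le C$ and $\max_ir_i(h)\le C\eta$. The constant does not depend on $\delta$, $\eta$ or $\varepsilon$.*

*Proof.* If $\beta=\infty$ then $h=f$, so let $\beta<\infty$. Write $S=S_\delta$ and $\zeta=(|S|/n)^{1/2}\le n^{-b/2}$. Put $Y=V_h-V_f$, and let $y$ be the vector of row norms of $Y$.

Lemma C.2(iv) gives $\|y\|\le C\zeta\sqrt n$ and
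$$\Lambda_h-\Lambda_f=\overline{M_hY+(M_h-M_f)V_f}=O(\zeta).$$
Consider the identity
$$Y\Lambda_h=M_hY+(M_h-M_f)V_f-V_f(\Lambda_h-\Lambda_f).$$
Taking row norms, and using (2.2) and $\|\Lambda_h^{-1}\|\le C$, we obtain the entrywise inequality
$$y\le C(Gy+\mathbf 1_S+\zeta\iota).\tag{C.5}$$
Since $G$ is stochastic, iterating (C.5) gives, for every $\ell\ge1$,
$$\|Gy\|_\infty\le\sum_{j=1}^\ell C^j\big(\|G^j\mathbf 1_S\|_\infty+\zeta\big)+C^\ell\|G^{\ell+1}y\|_\infty.\tag{C.6}$$

The expansion $G^j=G_1^j+\sum_{l=0}^{j-1}G^{j-1-l}G_0G_1^l$ and (C.1) show that, for every vector $x$,
$$\|G^jx\|_\infty\le\big((C/\lambda)^{j/2}+Cn^{-1/2}\big)\|x\|.\tag{C.7}$$
Take $\ell=\lceil2\log n/\log\lambda\rceil$. Then $\ell C^\ell=n^{o(1)}$, and (C.7) gives $\|G^{\ell+1}y\|_\infty\le C\zeta$.

For $j\le\rho$, the entry $[G^j\mathbf 1_S]_i$ involves only the nodes of $S$ within distance $\rho$ of $i$, and there are fewer than $q$ of them. Applying (C.7) to their indicator gives
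$$\|G^j\mathbf 1_S\|_\infty\le\sqrt q\,\big((C/\lambda)^{j/2}+Cn^{-1/2}\big).$$
For $j>\rho$ we have $\|G^j\mathbf 1_S\|_\infty\le\|G^\rho\mathbf 1_S\|_\infty\le n^{-c_\delta}$.

Substituting into (C.6) yields $\|Gy\|_\infty=O(\sqrt{q/\lambda})+n^{-c_\delta+o(1)}=o(1)$, uniformly in $h$. Then (C.5) gives $\|y\|_\infty\le C$, and $r_i(h)\le r_i(f)+[Gy]_i$. Both claims follow from Lemma C.3. ∎

## References

Abbe, E., Bandeira, A. S., Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory* 62.

Abbe, E., Fan, J., Wang, K., Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48.

Abbe, E., Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*.

Alt, J., Ducatez, R., Knowles, A. (2021). Extremal eigenvalues of critical Erdős–Rényi graphs. *Ann. Probab.* 49.

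Amini, A. A., Chen, A., Bickel, P. J., Levina, E. (2013). Pseudo-likelihood methods for community detection in large sparse networks. *Ann. Statist.* 41.

Deng, S., Ling, S., Strohmer, T. (2021). Strong consistency, graph Laplacians, and the stochastic block model. *J. Mach. Learn. Res.* 22.

Gao, C., Ma, Z., Zhang, A. Y., Zhou, H. H. (2018). Community detection in degree-corrected block models. *Ann. Statist.* 46.

Gao, C., Zhang, A. Y. (2022). Iterative algorithm for discrete structure recovery. *Ann. Statist.* 50.

Holland, P. W., Laskey, K. B., Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* 5.

Jin, J., Wang, J. (2025). Fitting networks with a cancellation trick. arXiv:2502.16728.

Joseph, A., Yu, B. (2016). Impact of regularization on spectral clustering. *Ann. Statist.* 44.

Karrer, B., Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83.

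Lei, J., Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Liu, B., Wang, J., Yue, M.-C. (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.

Mossel, E., Neeman, J., Sly, A. (2016). Consistency thresholds for the planted bisection model. *Electron. J. Probab.* 21.

Mukherjee, S. S., Sarkar, P., Wang, Y. X. R., Yan, B. (2018). Mean field for the stochastic blockmodel: optimization landscape and convergence issues. *NeurIPS*.

Qin, T., Rohe, K. (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. *NeurIPS*.

Su, L., Wang, W., Zhang, Y. (2020). Strong consistency of spectral clustering for stochastic block models. *IEEE Trans. Inform. Theory* 66. arXiv:1710.06191.

Zhang, A. Y. (2024). Fundamental limits of spectral clustering in stochastic block models. *IEEE Trans. Inform. Theory* 70.

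Zhang, A. Y., Zhou, H. H. (2020). Theoretical and computational guarantees of mean field variational inference for community detection. *Ann. Statist.* 48.
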